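# Optimal Estimation of Instantaneous Frequencies Is Limited by the Crests of the Chirp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-noise asymptotics of the minimum mean squared error for instantaneous frequency estimation in the Gaussian process chirp model of Zhao, Särkkä, Sjölund, and Schön, when the real-valued chirp is recorded continuously. For the Matérn 3/2 prior and a dispersion coefficient $b\to0$, the posterior Cramér–Rao lower bound has order $b^{3/2}$. We prove that the optimal smoother has an error of order $b^{4/3}$, that the optimal filter has an error of order $b^{8/7}$, and we give the leading constants explicitly. Asymptotically, all of the error is made next to the peaks and troughs of the signal. The results cover every Matérn prior of half-integer smoothness at least 3/2.

**Index Terms:** chirp signal, instantaneous frequency, non-linear filtering, smoothing, posterior Cramér–Rao bound, Gaussian process.

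## I. Introduction

A chirp with a fluctuating amplitude can be described by a randomly driven oscillator. We consider the model of [1],

$$
\mathrm dX=\begin{bmatrix}-\lambda&-\omega(t)\\ \omega(t)&-\lambda\end{bmatrix}X\,\mathrm dt+b\,\mathrm dW,\qquad \omega=2\pi g(V),\qquad Y=X_2, \tag{1}
$$

where $W$ is a planar Wiener process, $V$ is an independent Matérn Gaussian process, and $g(V)$ is the instantaneous frequency (IF). Only one component of $X$ is measured. The numerical study in [1] finds a gap between the IF errors of two Gaussian filters and a posterior Cramér–Rao lower bound (CRLB), but the optimal error is not determined there.

We ask *where in the cycle* an optimal estimator makes its error, and how large that error is. The answer lies at the zeros of the cosine of the phase. We call these times *crests*, troughs included.

Two effects occur at a crest. First, the signal is insensitive to its phase, which harms every estimator. Second, the amplitude has diffused since the previous crest. A filter watching the waveform flatten cannot yet distinguish a smaller amplitude from a change of frequency. A smoother reads the amplitude from the crest itself.

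### A. Contributions

Let the Matérn smoothness be $p-1/2$, with an integer $p\ge2$. We obtain the following orders for the time-integrated mean squared error as $b\to0$.

| Quantity | General $p$ | Matérn 3/2 |
|---|---|---|
| Posterior CRLB | $b^{2-1/p}$ | $b^{3/2}$ |
| Optimal smoother | $b^{2p/(p+1)}$ | $b^{4/3}$ |
| Optimal filter | $b^{4p/(2p+3)}$ | $b^{8/7}$ |

- We compute the leading terms of both optimal errors as sums over the crests (Theorem 7).
- We find the order of the error for every smoothing lag (Corollary 8).
- We show that the lower bounds persist for arbitrary sampling times and measurement noise (Corollary 9).
- We compute the order of the CRLB, and show that a causal estimator has an error of at most this order when both components of $X$ are measured (Theorem 10).

### B. Related work

The model (1) extends the frequency tracker of La Scala and Bitmead [2], and the bound evaluated in [1] is that of Tichavský et al. [3]. Small-noise filtering and smoothing with non-degenerate sensors were analysed by Picard [4]. Fleming and Pardoux [5] treat piecewise monotone sensors, where the main task is to detect the correct branch. In linearised phase tracking, smoothing improves on filtering by a constant factor, for instance two for a Wiener phase [6].

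The closest work on the first crest effect concerns linear statistical problems. Gaïffas [7] finds pointwise regression rates at a zero of the design density. Pensky [8] finds global minimax rates, up to logarithms, for operators such as $v\mapsto c\int_0^\cdot v$ with a known multiplier $c$ that has a zero. The principle that one zero can determine the global rate is therefore known. Our problem is non-linear, the zeros depend on the unknown IF, and we obtain exact constants. The second effect is causal and has no counterpart in [7], [8]. Numerical trouble with arccosine-based IF computations near extrema is familiar in practice [9]. To our knowledge, neither error asymptotic was previously known for (1).

Our proofs use three standard devices: exchangeable posterior samples, Gaussian integration by parts, and Γ-convergence. The smoothing constant turns out to be a spectral sum for an anharmonic oscillator, which was evaluated by Voros [10].

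### C. Outline of the paper

Section II derives the likelihood and defines a linearised variance. Section III contains the error analysis, and Section IV concludes. Two computations are placed in the appendices.

## II. The chirp model and its linearisation

### A. Chirp and IF priors

Fix $\lambda\ge0$ and $0<T_0<T_1<T$, and let $0<b\le1/2$. The signal $Y$ is recorded on $[0,\tau]$, where $\tau\in[T_0,T]$. The initial state $X(0)=\alpha_\star(\cos\phi_\star,\sin\phi_\star)$ is known, with $\alpha_\star>0$.

The process $V$ is the stationary solution of $(\mathrm d/\mathrm dt+\kappa)^pV=\sqrt q\,\dot W_V$, with $\kappa,q>0$. Its Cameron–Martin norm on $[0,\tau]$ is

$$
\|v\|_{\mathcal H}^2=\bar v(0)^{\mathsf T}C_V^{-1}\bar v(0)+\frac1q\int_0^\tau\big((\mathrm d/\mathrm dt+\kappa)^pv\big)^2, \tag{2}
$$

where $\bar v=(v,\dots,v^{(p-1)})$ and $C_V=\operatorname{Cov}[\bar V(0)]$. This norm is equivalent to the Sobolev norm of $H^p$, uniformly in $\tau$.

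**Assumption 1.** The function $g\colon\mathbb R\to(0,\infty)$ is a smooth bijection with $g'>0$. Each of $1/g,\ 1/g',\ g,\ g',\ g'',\dots$ is bounded in modulus by some $Ce^{C|x|}$.

The exponential and softplus functions used in [1] satisfy this assumption, which is in force throughout. Put

$$
\theta(t)=\phi_\star+\int_0^t\omega,\quad \alpha(t)=\alpha_\star e^{-\lambda t},\quad s=\alpha\sin\theta,\quad c=\alpha\cos\theta,\quad \gamma=2\pi g'(V).
$$

By linearity,

$$
Y=s+bw, \tag{3}
$$

where $w$ is the second component of the solution of (1) with $b=1$ and zero initial state. We study

$$
P(t\mid\tau)=\operatorname{Var}\big[\omega(t)\mid Y|_{[0,\tau]}\big],\qquad t\le\tau .
$$

The minimum mean squared error for the IF is $\mathbb E[P(t\mid\tau)]/(4\pi^2)$.

Let $t_1<t_2<\cdots$ be the positive zeros of $\cos\theta$, and set $t_0=0$. For $j\ge1$, define

$$
a_j=-c'(t_j)=\pm\alpha(t_j)\omega(t_j),\qquad q_j=q\gamma(t_j)^2,\qquad \Sigma_j=\int_0^{t_j-t_{j-1}}e^{-2\lambda u}\,\mathrm du .
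$$

A fixed $t>0$ is almost surely not a crest, because $\theta(t)$ increases strictly along the Cameron–Martin direction $v\equiv1$. Every time interval contains a crest with positive probability, because $V$ has full support and $g$ is unbounded.

### B. Likelihood

The law of the noise in (3) depends on the IF. The following lemma, proved in Appendix A, controls this dependence. Let $C_0$ be the space of continuous functions on $[0,\tau]$ that vanish at zero, with the supremum norm.

**Lemma 2.** For $\omega\in C^1$ there are a causal linear map $m_\omega\colon C_0\to C_0$, a symmetric bilinear form $Q_\omega$ on $C_0$, and a number $n_\omega$, all continuously differentiable in $\omega$. Their norms, and those of their derivatives, are bounded by a polynomial in $\|\omega\|_{C^1}$. Moreover:

1. The law of $w$ has density $\exp(-\frac12Q_\omega(w,w)-n_\omega)$ with respect to Wiener measure.
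2. Its Cameron–Martin space is $H^1\cap C_0$, with norm
$$|y|_\omega^2=\int(y'-m_\omega y)^2=\int y'^2+Q_\omega(y,y).$$
This norm is equivalent to $\|y'\|_2$, with constants polynomial in $\|\omega\|_{C^1}$.
3. On $[0,t_j]$, the minimum of $|y|_\omega^2$ subject to $y(t_0)=\dots=y(t_{j-1})=0$ and $y(t_j)=1$ is $1/\Sigma_j$.

Write $\langle y,w\rangle_\omega=\int y'\,\mathrm dw+Q_\omega(y,w)$. For $y\in C^2$, the integral is defined pathwise through integration by parts. By Lemma 2 and the Cameron–Martin formula, the negative log-likelihood of $V$ is

$$
\Phi(V)=-\frac1{b^2}\int s'\,\mathrm dY+\frac1{2b^2}\int s'^2+\frac12Q_\omega(w,w)+n_\omega,\qquad w=\frac{Y-s}b . \tag{4}
$$

The derivative of $s$ in the direction $v$ is $\mathcal Lv=c\int_0^\cdot\gamma v$. With dots denoting derivatives in this direction,

$$
\partial_v\Phi=-b^{-1}\langle\mathcal Lv,w\rangle_\omega+\tfrac12\dot Q_\omega(w,w)+\dot n_\omega . \tag{5}
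$$

### C. Linearised variance

Linearising the signal at the true path gives

$$
\mathcal E(v)=\|v\|_{\mathcal H}^2+b^{-2}|\mathcal Lv|_\omega^2,\qquad \bar P(t\mid\tau)=\sup_{v\ne0}\frac{\gamma(t)^2v(t)^2}{\mathcal E(v)} . \tag{6}
$$

We write $[\,\cdot\,]_\beta$ for the Hölder seminorm. The letter $M\ge1$ denotes a quantity of the form $C\exp(C\|V\|_{C^{p-1,\beta}[0,T]})$, with $\beta<1/2$, which may change from line to line. The constant $C$ never depends on $b,t,\tau$. In Section III-B, $M$ may also involve a second path and powers of $1+[w]_\beta$. All moments of $M$ are uniformly bounded, by the theorems of Fernique and Kolmogorov.

We use the scales

$$
r=b^{2/(2p+3)},\qquad h=b^{1/(p+1)}\le r,\qquad \eta=b^{1-1/(2p)}=r^{p+1-3/(4p)} .
$$

Note that $b=r^{p+3/2}$. A smooth bump $v$ centred at $t$, of height $\eta$ and width $b^{1/p}$, has $\|v\|_{\mathcal H}\le C$ and $\|v\|_2\le Cb$. Since $|\mathcal Lv|_\omega\le M\|v\|_2$, this bump gives

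$$
\mathcal E(v)\le M,\qquad\text{and hence}\qquad \bar P(t\mid\tau)\ge\eta^2/M . \tag{7}
$$

## III. Error analysis

We first bound the perturbations of the IF that the data cannot detect. This lets us replace $P$ by $\bar P$, whose limits near a crest we then compute.

### A. Undetectable perturbations

Set $\delta=|\cos\theta|$ and $D=\delta+r$. The next lemma is deterministic.

**Lemma 3.** Let $\theta,\gamma$ be any $C^1$ functions on $[0,\tau]$ with $M^{-1}\le\theta',\gamma\le M$ and $|\gamma'|\le M$. Put $c=\alpha\cos\theta$, $\varphi=\int_0^\cdot\gamma v$, and $y=c\varphi$. Suppose that $\|v\|_{C^{p-1,\beta}}\le M$ and $[y]_\beta\le Mb$ for some $0<\beta\le1/2$. Then, with $M'=CM^Cb^{\beta-1/2}$,

$$
|\varphi|\le M'\frac bD,\qquad |v|\le M'\Big[\Big(\frac bD\Big)^{1-\frac1{2p}}+\frac b{D^2}\Big],\qquad |v'|\le M'r^{p-3/2}. \tag{8}
$$

If $\beta=1/2$, then also

$$
|v(t)|\le M'\Big[\Big(\frac b{\delta(t)+h}\Big)^{1-\frac1{2p}}+\frac b{(D(t)+\tau-t)^2}\Big]. \tag{9}
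$$

*Proof.* Fix $t$ and $l\in(0,1]$, and write $\delta=\delta(t)$. There is an interval $I\subset[t-l,t+l]\cap[0,\tau]$, of length at least $l/M$, on which $|\cos\theta|\ge(\delta+l)/M$. To find it, take an interval with endpoint $t$ on which $\theta$ sweeps an angle between $l/M$ and $l/2$. If $\delta\ge l$, keep all of it. Otherwise, keep the outer third of the angular range that is farther from the zeros of the cosine.

By rescaling a fixed dual basis of the polynomials, choose $K\in C_c^1(I)$ such that $\int K\pi=\pi(t)$ for all polynomials $\pi$ of degree below $p$, with $\|K\|_1\le M$ and $\|K'\|_1\le M/l$. On $I$ we have

$$
v=\frac{y'}{\gamma c}-\frac{c'y}{\gamma c^2}.
$$

Integrate against $K$. In the first term, integrate by parts after subtracting one value of $y$ on $I$. Taylor's formula for $v$ then gives

$$
|v(t)|\le M\Big[l^{p-1+\beta}+\frac{b\,l^{\beta-1}}{\delta+l}+\frac{\sup_I|y|}{(\delta+l)^2}\Big]. \tag{10}
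$$

Since $y(0)=0$, we have $|y|\le Mb$. Take $l=(b/\delta)^{1/p}$ if $\delta\ge r$, and $l=r$ otherwise. In both cases $l\ge b$, and the bound on $v$ in (8) follows. In particular, $\|v\|_\infty\le M'r^{p-1/2}$.

The bound on $v'$ follows from the interpolation inequality
$$\|v'\|_\infty\le C\big(r^{-1}\|v\|_\infty+r^{p-2+\beta}[v^{(p-1)}]_\beta\big).$$
The bound on $\varphi=y/c$ is immediate where $\delta\ge r$. Elsewhere, start from a point of $I$ with $l=r$ and integrate $\varphi'=\gamma v$.

For (9), first suppose that $\tau-t\ge2\delta\,\|1/\theta'\|_\infty$. Moving from $t$ towards the nearest zero of the cosine, we reach a crest or the origin within time $M\delta$, without passing $\tau$. The function $y$ vanishes there. Thus $\sup_I|y|\le Mb(\delta+l)^{1/2}$, and the third term of (10) is dominated by the second. Take $l=(b/\delta)^{1/p}$ if $\delta\ge h$, and $l=h$ otherwise. In the remaining case, $\tau-t\le M\delta$ and (9) follows from (8). ∎

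Changing variables to $\theta$ gives $\int(\delta+\epsilon)^{-n}\le M\epsilon^{1-n}$ for $n>1$, and $\int D^{-1}\le M\log(1/b)$. Also, (8) implies $D|v|\le M'(\eta+b/D)$. Hence, up to a factor $M'\log(1/b)$,

$$
\begin{aligned}
&\|\varphi\|_\infty+\|Dv\|_\infty\lesssim r^{p+1/2},&&\|\varphi\|_1\lesssim b,&&\|Dv\|_2\lesssim\eta,\\
&\|v\|_\infty\lesssim r^{p-1/2},&&\|v\|_2\lesssim r^p,&&\|v\|_{C^1}\lesssim r^{p-3/2}.
\end{aligned} \tag{11}
$$

By Lemma 2, every $v$ with $\mathcal E(v)\le1$ satisfies the hypotheses of Lemma 3 with $\beta=1/2$.

### B. Comparing the exact and linearised variances

We write $A\prec B$ if $\|A/B\|_{L^n(\mathbb P)}\le C_{n,\epsilon}\,b^{-\epsilon}$ for all $n$ and all $\epsilon>0$, uniformly in $t$ and $\tau$.

**Theorem 4.** We have $|(P/\bar P)^{1/2}-1|\prec r^{1/8}$. Consequently, for every $n$ and uniformly in $t\le\tau$,

$$
\mathbb E\,|P-\bar P|\le3r^{1/9}\,\mathbb E[\bar P]+O(b^n). \tag{12}
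$$

*Proof.* Let $V_0=V$. Draw $V_1$ from the posterior, independently of $V_0$ given $Y$. The pairs $(V_0,Y)$ and $(V_1,Y)$ have the same law. In this proof, subscripts $0$ and $1$ refer to these two paths, and a tilde denotes a difference, as in $\tilde V=V_1-V_0$.

*Step 1: the two paths are close.* With $\bar\theta=(\theta_0+\theta_1)/2$ and $\psi=2\sin(\tilde\theta/2)$, equation (3) gives

$$
\alpha\cos\bar\theta\cdot\psi=s_1-s_0=b(w_0-w_1).
$$

Apply Lemma 3 with phase $\bar\theta$, with $\gamma=1$ and $v=\psi'$, and with $\beta$ arbitrarily close to $1/2$. Then $\|\psi\|_\infty\prec r^{p+1/2}$, so $\|\psi\|_\infty\le r$ outside an event of probability $O(b^n)$ for every $n$. This event does not affect the bounds below, since the quantities involved are at most $M$.

Outside this event, continuity and $\tilde\theta(0)=0$ give $|\tilde\theta|\le2|\psi|$ and $\cos(\tilde\theta/2)\ge1/2$. Thus $|\tilde V|\le M|\tilde\omega|\le M|\psi'|$. The weights $D$ built from $\theta_0$, $\theta_1$, and $\bar\theta$ agree within a constant factor. Using interpolation for $\tilde V'$, we conclude that (11) holds, with $\prec$, for $(\varphi,v)=(\tilde\theta,\tilde V)$.

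*Step 2: the posterior score.* Let $k$ attain the supremum in (6) at $V_0$, normalised by $\mathcal E_0(k)=1$ and $\gamma_0(t)k(t)=\bar P^{1/2}$. Put $\varphi_i=\int_0^\cdot\gamma_ik$ and $y_i=c_i\varphi_i$. The Euler equation for $k$ reads

$$
\langle k,v\rangle_{\mathcal H}=\bar P^{-1/2}\gamma_0(t)v(t)-b^{-2}\langle y_0,\mathcal L_0v\rangle_0 .
$$

The right side is continuous in the supremum norm of $v$. It therefore defines the Paley–Wiener integral $\hat k(v)$ for every continuous path.

The negative posterior score in the direction $k$ is $\Lambda=\hat k(V_1)+\partial_k\Phi(V_1)$. Define

$$
\rho=\tilde s-\mathcal L_0\tilde V,\qquad \varepsilon=\tilde\omega-\gamma_0\tilde V,\qquad\text{so that } |\varepsilon|\le M\tilde V^2 .
$$

Substituting $w_1=w_0-\tilde s/b$ in (5) gives

$$
\Lambda=\Lambda_0+\bar P^{-1/2}\omega_1(t)+\mathcal R, \tag{13}
$$

where $\Lambda_0$ depends only on $(V_0,Y)$, and

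$$
\begin{aligned}
\mathcal R={}&b^{-2}\langle y_0,\rho\rangle_0-b^{-1}\langle\tilde y,w_1\rangle_1-b^{-1}(Q_1-Q_0)(y_0,w_1)\\
&+\big[\tfrac12\dot Q_1(w_1,w_1)+\dot n_1\big]-\bar P^{-1/2}\varepsilon(t).
\end{aligned}
$$

*Step 3: $|\mathcal R|\prec r^{1/8}$.* We use (11) for both $(\varphi_0,k)$ and $(\tilde\theta,\tilde V)$, together with $|y_0|_0\le b$. By Lemma 2, the third and fourth terms are at most $M(\|\tilde V\|_{C^1}+\|k\|_{C^1})\prec r^{p-3/2}$. By (7), the fifth is $\prec r^{2p-1}/\eta\le r^{3/8}$.

For the first term, write
$$\rho=\alpha(\sin\theta_1-\sin\theta_0-\tilde\theta\cos\theta_0)+c_0\int_0^\cdot\varepsilon .$$
Differentiation gives

$$
|\rho'|\le M\big(\tilde\theta^2+|\tilde\theta\tilde V|+\|\tilde V\|_2^2+D\tilde V^2\big),\qquad\text{so}\qquad \|\rho'\|_\infty\prec r^{2p}.
$$

By the Cauchy–Schwarz inequality, the first term is $\prec r^{2p}/b=r^{p-3/2}$.

The second term is at most $Mb^{-1}(|\tilde y'(0)|+\|\tilde y''\|_1)$. We have $|\tilde y'(0)|\le M\|D\tilde V\|_\infty\|k\|_\infty\prec r^{2p}$. Next, $\tilde y=\tilde c\,\varphi_0+c_1\tilde\varphi$, where $\tilde\varphi=\int_0^\cdot\tilde\gamma k$. Differentiating twice gives

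$$
\begin{aligned}
\|\tilde y''\|_1\le M\Big[&\|\tilde V\|_{C^1}\big(\|\varphi_0\|_1+\|Dk\|_1\big)+\|\tilde V\|_2\|k\|_2\\
&+\|\tilde\theta\|_1\|k\|_{C^1}+\|D\tilde V\|_2\|k'\|_2\Big].
\end{aligned}
$$

Two norms here are not listed in (11). The identity $c_0\gamma_0k=y_0'-c_0'\varphi_0$ gives $\|c_0k\|_1\prec b$, and (8) gives $r\|k\|_1\prec r\eta+b\le2b$. Thus $\|Dk\|_1\prec b$. Interpolation between $\|k\|_2\prec r^p$ and $\|k\|_{H^p}\le C$ gives $\|k'\|_2\prec r^{p-1}$. Therefore

$$
\|\tilde y''\|_1\prec b\,r^{p-3/2}+\eta\,r^{p-1}\le2b\,r^{1/8},
$$

because $p-3/2-3/(4p)\ge1/8$.

*Step 4: integration by parts.* Let $\mathbb E_1$ denote expectation given $(V_0,Y)$, and put $G=\omega_1(t)-\mathbb E_1[\omega_1(t)]$. Then $\mathbb E_1[G^2]=P$.

Disintegrate the posterior along lines parallel to $k$. The density on each line is $C^1$, and Step 3 shows that $G\Lambda$ is almost surely $\mathbb E_1$-integrable. One-dimensional integration by parts gives $\mathbb E_1[G\Lambda]=\mathbb E_1[\gamma_1(t)]\,k(t)$. By (13), this is

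$$
P\bar P^{-1/2}+\mathbb E_1[G\mathcal R]=\bar P^{1/2}\,\mathbb E_1[\gamma_1(t)/\gamma_0(t)].
$$

For $x=(P/\bar P)^{1/2}$, it follows that

$$
|x^2-1|\le x\,\mathbb E_1[\mathcal R^2]^{1/2}+\mathbb E_1\big|\tilde\gamma(t)/\gamma_0(t)\big| .
$$

Division by $x+1$ proves the first claim. Hence $|x-1|\le r^{1/9}$ outside an event of probability $O(b^n)$ for every $n$. Both $P$ and $\bar P\le M$ have bounded second moments, so (12) follows. ∎

### C. Error profiles at a crest

Fix a path $V$ and a crest $t_j\in(T_0,T_1)$. If $v_b$ is bounded in $H^p$ and tends to zero uniformly, then it tends to zero in $C^{p-1}$. For such a family, (2) gives

$$
\|v_b\|_{\mathcal H}^2=q^{-1}\|v_b^{(p)}\|_2^2+o(1). \tag{14}
$$

This applies to every family used below. In the upper bounds, we pass to subsequences without further comment.

**Lemma 5 (Filter profile).** Let $t=t_j-rx$. Then $r^{1-2p}\bar P(t\mid t)$ tends to zero if $x<0$. If $x>0$, it tends to

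$$
F_j(x)=\frac1{A_jx^4+B_jx^{1-2p}},\qquad A_j=\frac{a_j^2}{\Sigma_j},\quad B_j=\frac{((p+1)!)^2}{(2p+3)\,q_j}.
$$

*Proof.* Let $x<0$ and $\mathcal E(v)\le1$. The crest has been observed, so $|\mathcal Lv|=O(br^{1/2})$ within distance $r$ of $t$. Equation (10) with $l=(b/r)^{1/p}$ gives $|v(t)|=O(r^{p-1/(4p)})$, which proves the first claim. From now on, let $x>0$.

*Upper bound.* Let $v_b$ attain the supremum in (6), with $\mathcal E(v_b)=1$. Extend $\mathcal Lv_b/b$ by a constant to $[0,t_j]$. These functions are bounded in $H^1$, so they converge weakly and uniformly to some $y$ that vanishes at $t_0,\dots,t_{j-1}$. Put $\zeta=y(t_j)$. Lower semicontinuity on each $[0,\tau']$ with $\tau'<t_j$, and Lemma 2, give

$$
\liminf b^{-2}|\mathcal Lv_b|_\omega^2\ge\zeta^2/\Sigma_j .
$$

For $\xi\ge x$, define

$$
u_b(\xi)=r^{1/2-p}\gamma(t_j)\,v_b(t_j-r\xi),\qquad \phi_b(\xi)=r^{-p-1/2}\int_0^{t_j-r\xi}\gamma v_b .
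$$

The functions $u_b$ are bounded by (8), and $u_b^{(p)}$ is bounded in $L^2$. Thus $u_b\to u$ locally uniformly, and $\phi_b'\to-u$. On the other hand, $\phi_b=(r/c)\,\mathcal Lv_b/b$ and $c(t_j-r\xi)/r\to a_j\xi$. Hence $\phi_b\to\zeta/(a_j\xi)$, which forces $u(\xi)=\zeta/(a_j\xi^2)$. By (14),

$$
1\ge\frac{\zeta^2}{\Sigma_j}+\frac1{q_j}\int_x^\infty(u^{(p)})^2=\frac{u(x)^2}{F_j(x)} .
$$

Since $r^{1-2p}\bar P(t\mid t)\to u(x)^2$, this is the upper bound.

*Lower bound.* Define $v^*$ on $[0,t_j)$ by

$$
v^*(t_j-z)=\frac1{\gamma(t_j)\,a_jz^2}. \tag{15}
$$

At time $t_j-z$, as $z\downarrow0$, we have $c=a_jz+O(z^2)$ and $c'=-a_j+O(z)$. Also,

$$
\gamma v^*=\frac1{a_jz^2}+O(1/z),\qquad \int_0^{t_j-z}\gamma v^*=\frac1{a_jz}+O(\log(1/z)).
$$

The terms of order $1/z$ in $(\mathcal Lv^*)'$ cancel, leaving $O(\log(1/z))$. Thus $\mathcal Lv^*\in H^1[0,t_j]$ and $\mathcal Lv^*(t_j)=1$.

Let $y^*$ be the minimiser in Lemma 2. The difference $y^*-\mathcal Lv^*$ vanishes at $t_0,\dots,t_j$, so it is an $H^1$ limit of smooth functions $y$ vanishing near these points. Each such $y$ equals $\mathcal Lv$ for the continuous function $v=(y/c)'/\gamma$. The map $\mathcal L\colon L^2\to H^1$ is bounded. For every $\epsilon>0$, there is therefore a polynomial $\pi$ with $|\mathcal L(v^*+\pi)|_\omega^2\le1/\Sigma_j+\epsilon$.

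Take $v_b=b(v^*+\pi)$ on $[0,t]$. Then $r^{1/2-p}\gamma(t)v_b(t)\to1/(a_jx^2)$, and (14) gives

$$
\limsup\mathcal E(v_b)\le B_jx^{-2p-3}/a_j^2+1/\Sigma_j+\epsilon .
$$

Letting $\epsilon\to0$ finishes the proof. ∎

**Lemma 6 (Smoother profile).** On the space $\mathcal D=\{u\in H^p(\mathbb R):\xi u\in L^2,\ \int u=0\}$, define

$$
\mathcal Q_j(u)=\frac1{q_j}\int(u^{(p)})^2\,\mathrm d\xi+a_j^2\int\xi^2u^2\,\mathrm d\xi .
$$

Then, for every $x\in\mathbb R$,

$$
h^{1-2p}\bar P(t_j+hx\mid T)\to S_j(x):=\sup_{0\ne u\in\mathcal D}\frac{u(x)^2}{\mathcal Q_j(u)} .
$$

*Proof.* For a family $v_b$, put

$$
u_b(\xi)=h^{1/2-p}\gamma(t_j)\,v_b(t_j+h\xi),\qquad \phi_b(\xi)=h^{-p-1/2}\int_0^{t_j+h\xi}\gamma v_b,
$$

and $y_b(\xi)=\mathcal Lv_b(t_j+h\xi)/(bh^{1/2})$. Then $y_b=(c/h)\phi_b$, where $c(t_j+h\xi)/h\to-a_j\xi$ locally in $C^1$.

*Upper bound.* Take maximisers with $\mathcal E(v_b)=1$. By (9), $u_b$ is locally bounded. Since $y_b(0)=0$ and $\|y_b'\|_2\le M$, the values $\phi_b(1)$ are bounded. Hence $u_b\to u$ and $\phi_b\to\phi$ locally uniformly, with $\phi'=u$.

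We have $|m_\omega\mathcal Lv_b|\le Mb$, so this term is negligible in $b^{-1}|\mathcal Lv_b|_\omega$ on windows of length $O(h)$. Lower semicontinuity on growing windows gives

$$
1\ge\frac1{q_j}\int(u^{(p)})^2+a_j^2\int\big((\xi\phi)'\big)^2 .
$$

Hardy's inequality yields $\|\phi\|_2\le2\|(\xi\phi)'\|_2$. Thus $\phi\in H^{p+1}(\mathbb R)$ and $u\in\mathcal D$. Finally, $((\xi\phi)')^2=\xi^2u^2+(\xi\phi^2)'$. The last term is integrable, so $\xi\phi^2$ has limits at $\pm\infty$. These limits vanish because $\phi\in L^2$. Therefore $\mathcal Q_j(u)\le1$, and $u(x)^2\le S_j(x)$.

*Lower bound.* The functions in $C_c^\infty$ with zero integral are dense in $\mathcal D$. Take such a $u$ and a bump $\chi$ with $\int\chi=1$. Define $v_b$ through $u_b=u-\epsilon_b\chi$, where $\epsilon_b=O(h)$ is chosen so that $\int\gamma v_b=0$.

The functions $y_b$ then have a common compact support and converge in $C^1$ to $-a_j\xi\int_{-\infty}^\xi u$. In particular, $\|\mathcal Lv_b\|_\infty=o(b)$, and the term with $m_\omega$ is negligible on all of $[0,T]$. It follows that $\mathcal E(v_b)\to\mathcal Q_j(u)$, while $u_b(x)\to u(x)$. ∎

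### D. Optimal filtering and smoothing errors

With $\mu=1/(2p+2)$, define

$$
C_p^{\mathrm f}=\frac{\pi}{(2p+3)\sin\frac{3\pi}{2p+3}}\Big(\frac{2p+3}{((p+1)!)^2}\Big)^{\frac3{2p+3}},\qquad
C_p^{\mathrm s}=(2\mu)^{2-4\mu}\,\frac{\Gamma(2\mu)\Gamma(3\mu)\Gamma(\frac12-2\mu)}{2\sqrt\pi\,\Gamma(1-\mu)} .
$$

**Theorem 7.** As $b\to0$, the following limits hold in $L^1(\mathbb P)$:

$$
b^{-\frac{4p}{2p+3}}\int_{T_0}^{T_1}P(t\mid t)\,\mathrm dt\ \to\ C_p^{\mathrm f}\sum_{T_0<t_j<T_1}q_j^{\frac3{2p+3}}\Big(\frac{\Sigma_j}{a_j^2}\Big)^{\frac{2p}{2p+3}},
$$

$$
b^{-\frac{2p}{p+1}}\int_{T_0}^{T_1}P(t\mid T)\,\mathrm dt\ \to\ C_p^{\mathrm s}\sum_{T_0<t_j<T_1}q_j^{\frac1{p+1}}\,|a_j|^{-\frac{2p}{p+1}} .
$$

Both limits have finite, positive expectations. These expectations are the leading coefficients of the minimum integrated mean squared errors for $\omega$.

*Proof.* The normalising factors are $r^{-2p}$ and $h^{-2p}$. By (12), it suffices to prove the statements for $\bar P$. For $N\ge0$, squaring and integrating (8) and (9) over $[T_0,T_1]$ gives

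$$
r^{-2p}\int_{\{\delta\ge Nr\}}\bar P(t\mid t)\,\mathrm dt\le M\big[r^{1-1/(2p)}+(1+N)^{-3}\big],
$$

$$
h^{-2p}\int_{\{\delta\ge Nh\}}\bar P(t\mid T)\,\mathrm dt\le M(1+N)^{-1+1/p}.
$$

The remaining sets are windows of length $O(Nr)$ and $O(Nh)$ around finitely many crests. On these windows, the rescaled variances are bounded by $M$ and converge by Lemmas 5 and 6. Let $b\to0$ and then $N\to\infty$. Almost surely, the two normalised integrals tend to

$$
\sum_j\int_0^\infty F_j(x)\,\mathrm dx\qquad\text{and}\qquad\sum_j\int_{\mathbb R}S_j(x)\,\mathrm dx .
$$

These integrals are evaluated in Appendix B. The bounds with $N=0$ provide an integrable majorant, so the convergence holds in $L^1$. The expectations are positive because $(T_0,T_1)$ contains a crest with positive probability. ∎

For the Matérn 3/2 prior, $C_2^{\mathrm f}\approx0.2282$ and $C_2^{\mathrm s}\approx1.5266$. The latter is twice the sum of the reciprocal odd-parity energy levels of the quartic oscillator. The proof also locates the error. The smoother makes it in windows of order $b^{1/3}$ around the crests, and the filter makes it in windows of order $b^{2/7}$ *before* the crests.

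We next determine how much delay removes the filter's disadvantage.

**Corollary 8.** As $b\to0$, uniformly over lags $0\le L\le T-T_1$,

$$
\int_{T_0}^{T_1}\mathbb E[P(t\mid t+L)]\,\mathrm dt\asymp b^{\frac{2p}{p+1}}+\frac{b^2}{(L+r)^3}.
$$

The smoother's order is thus attained exactly when $L\gtrsim b^{2/(3p+3)}$, which is $b^{2/9}$ for Matérn 3/2.

*Proof.* The upper bound follows from (9) and (12). The first term of the lower bound follows from Theorem 7. The second term matters only when $L\le b^{2/(3p+3)}$.

In that case, fix a crest in $(T_0,T_1)$, and consider the horizons $\tau=t+L$ with $L+r\le t_j-\tau\le2(L+r)$. The function $bv^*$ from (15) has bounded energy $\mathcal E$ on $[0,\tau]$. For small $b$, it shows that $\bar P(t\mid\tau)$ is at least a positive, path-dependent multiple of $b^2/(L+r)^4$. Integrate over these horizons, and apply Fatou's lemma and (12). ∎

The measurements in [1] are discrete samples of $Y$ with independent $\mathrm N(0,\Xi)$ errors. Our results apply to them as follows.

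**Corollary 9.** Let the deterministic sampling times and the variance $\Xi$ depend arbitrarily on $b$. Let $X(0)$ be independent of $(V,W)$, with any fixed law other than the point mass at zero. There is $c_0>0$ such that, for small $b$, the integrated mean squared IF error on $[T_0,T_1]$ is at least $c_0b^{4p/(2p+3)}$ for every filter, and at least $c_0b^{2p/(p+1)}$ for every smoother using samples in $[0,T]$.

Conversely, for known $X(0)$ and fixed $b$ and $\Xi$, the optimal errors on nested dyadic grids converge to the continuous-record errors studied in Theorem 7.

*Proof.* Revealing $X(0)$ and the continuous record up to the horizon cannot increase the optimal error. Apply Theorem 7 conditionally on $X(0)$, and then Fatou's lemma. For the converse, local averages of the samples recover $Y$ by the law of large numbers. Martingale convergence and dominated convergence in $t$ finish the proof. ∎

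### E. Cramér–Rao lower bound

The van Trees inequality [11] bounds $\mathbb E[P(t\mid\tau)]$ from below by

$$
\mathcal B(t\mid\tau)=\sup_{v\ne0}\frac{\mathbb E[\gamma(t)]^2\,v(t)^2}{J(v)},\qquad J(v)=\|v\|_{\mathcal H}^2+\mathbb E[(\partial_v\Phi)^2].
$$

Here the hidden part of $X$ is integrated out, whereas [1] keeps it in the state. Integrating out nuisance variables can only raise a bound of this kind [12], so we compare with the stronger version.

**Theorem 10.** Uniformly for $T_0\le t\le\tau\le T$, we have $\mathcal B(t\mid\tau)\asymp b^{2-1/p}$. If both components of $X$ are recorded, then a causal estimator of $\omega(t)$ has mean squared error $O(b^{2-1/p})$.

*Proof.* Given $V$, the first term of (5) is odd in $w$ and has variance $b^{-2}|\mathcal Lv|_\omega^2$. The other terms are even in $w$, and hence orthogonal to it. By Lemma 2,

$$
\mathbb E[\mathcal E(v)]\le J(v)\le\mathbb E[\mathcal E(v)]+C\|v\|_{C^1}^2 .
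$$

The bump in (7) gives $\mathcal B\ge\eta^2/C$. Conversely, (8) gives $\bar P\le M\eta^2/\delta^4$, so

$$
J(v)\ge v(t)^2\,\mathbb E[\gamma(t)^2/\bar P]\ge v(t)^2\eta^{-2}\,\mathbb E[\delta(t)^4/M]. \tag{16}
$$

The last expectation is positive and continuous on $[T_0,T]$. Hence $\mathcal B\le C\eta^2$.

For the second claim, let $K$ be a rescaled fixed kernel on $[t-l,t]$ that reproduces the value at $t$ of polynomials of degree below $p$. Use the estimator $\int K\alpha^{-2}(X_1\,\mathrm dX_2-X_2\,\mathrm dX_1)$. By (1),

$$
X_1\,\mathrm dX_2-X_2\,\mathrm dX_1=\omega|X|^2\,\mathrm dt+b\,(X_1\,\mathrm dW_2-X_2\,\mathrm dW_1).
$$

Now $|X|^2/\alpha^2=1+O(b)$ in every $L^n$, and $\omega^{(p-1)}$ is $1/2$-Hölder in mean square. The root mean squared error is therefore $O(l^{p-1/2}+b+bl^{-1/2})$. Take $l=b^{1/p}$. ∎

Inequality (16) explains why the CRLB misses the crests. Up to the factor $\gamma$, it is limited by the harmonic mean of $\bar P$, while the optimal error is asymptotically the arithmetic mean. Rare windows of large variance dominate the arithmetic mean and leave the order of the harmonic mean unchanged.

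## IV. Conclusions

For a real-valued chirp following (1), the CRLB, the optimal smoother, and the optimal filter have three different orders. With the Matérn 3/2 prior, every filter exceeds the CRLB by a factor of order at least $b^{-5/14}$, and every smoother by a factor of order at least $b^{-1/6}$. Better approximations of the posterior therefore cannot close this gap. A short lag recovers the smoother's order, and measuring the second component of the oscillator removes both losses.

These results are asymptotic. They describe a regime in which the IF is resolved within a fraction of a cycle, and they do not quantify the gap at the particular parameter values plotted in [1]. The Matérn 1/2 prior is not covered. For joint limits of $b$, the sampling rate, and the measurement noise, we have proved only the lower bounds of Corollary 9.

## Appendix A: Proof of Lemma 2

Given $\omega$, the system is linear and Gaussian. Let $\hat x$ be the Kalman–Bucy estimate of its first component from $w$, and let $I$ be the innovation Wiener process [13]. Then

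$$
\mathrm d\hat x=(-\lambda\hat x-\omega w)\,\mathrm dt+R\omega\,\mathrm dI,\qquad \mathrm dw=(\omega\hat x-\lambda w)\,\mathrm dt+\mathrm dI, \tag{17}
$$

where $R'=1-2\lambda R-\omega^2R^2$ and $R(0)=0$. In particular, $0\le R\le T$. The function $z=\hat x-R\omega w$ solves

$$
z'=-(\lambda+R\omega^2)z-\big(\omega+R^2\omega^3+(R\omega)'\big)w,\qquad z(0)=0 .
$$

This equation makes sense for every $w\in C_0$. Put $\varpi=R\omega^2-\lambda$. The drift of $w$ in its own filtration is $m_\omega w=\omega z+\varpi w$.

The density of $w$ is $\exp(\int m_\omega w\,\mathrm dw-\frac12\int(m_\omega w)^2)$ [13]. Itô's formula gives claim 1, with $n_\omega=\frac12\int\varpi$ and

$$
Q_\omega(w,w)=-(2\omega zw+\varpi w^2)(\tau)+\int_0^\tau\big[2(\omega z)'w+\varpi'w^2+(m_\omega w)^2\big].
$$

Solutions of these differential equations depend smoothly on $\omega\in C^1$. The equation for $z$, and those for the variations of $R$ and $z$, are linear with non-positive coefficients on the unknown. All the required bounds are therefore polynomial in $\|\omega\|_{C^1}$.

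The map $I\mapsto w$ in (17) is a bijection of $H^1\cap C_0$, with inverse $y\mapsto y-\int_0^\cdot m_\omega y$. This identifies the Cameron–Martin norm, and ordinary integration by parts gives its second expression. The homogeneous part of (17) is a damped rotation, so the norm equivalence has polynomial constants. This proves claim 2.

Finally, $w=\operatorname{Im}(e^{i\theta}Z)$, where $Z$ has independent components satisfying $\mathrm dZ_i=-\lambda Z_i\,\mathrm dt+\mathrm dB_i$, with $Z(0)=0$ and standard Wiener processes $B_i$. At each crest, $w=\pm\operatorname{Re}Z$. The variance of $w(t_j)$ given the earlier crest values is thus $\Sigma_j$. The minimum in claim 3 is the last diagonal entry of the inverse covariance matrix of these values, which equals $1/\Sigma_j$. ∎

## Appendix B: Integrals of the profiles

With $n=2p+3$, the beta integral gives

$$
\int_0^\infty F_j=\int_0^\infty\frac{x^{2p-1}\,\mathrm dx}{A_jx^n+B_j}=\frac{\pi}{n\sin(3\pi/n)}\,A_j^{-2p/n}B_j^{-3/n}.
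$$

This is the filtering summand in Theorem 7.

For the smoother, take an orthonormal basis $(u_i)$ of $(\mathcal D,\mathcal Q_j)$. Then $S_j=\sum_iu_i^2$, so $\int S_j$ is the trace of the inverse of the operator associated with $\mathcal Q_j$. The unitary Fourier transform turns this form into

$$
\int\big(a_j^2|\hat u'(k)|^2+q_j^{-1}k^{2p}|\hat u(k)|^2\big)\,\mathrm dk,\qquad \hat u(0)=0 .
$$

It splits into two Dirichlet problems on a half-line. After scaling,

$$
\int S_j=2Z_p\,q_j^{1/(p+1)}|a_j|^{-2p/(p+1)},
$$

where $Z_p$ is the trace of the inverse of $-\mathrm d^2/\mathrm dk^2+k^{2p}$ on $(0,\infty)$ with a Dirichlet condition at zero.

In terms of modified Bessel functions, the Green function of this operator has diagonal $2\mu k\,I_\mu(z)K_\mu(z)$, where $z=k^{p+1}/(p+1)$. The Mellin transform of $I_\mu K_\mu$ then gives

$$
Z_p=(2\mu)^{2-4\mu}\int_0^\infty z^{4\mu-1}I_\mu(z)K_\mu(z)\,\mathrm dz=(2\mu)^{2-4\mu}\,\frac{\Gamma(2\mu)\Gamma(3\mu)\Gamma(\frac12-2\mu)}{4\sqrt\pi\,\Gamma(1-\mu)} .
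$$

This is the value $Z^-(1)$ given by [10, Eqs. (16.1) and (44)]. Hence $2Z_p=C_p^{\mathrm s}$.

## References

[1] Z. Zhao, S. Särkkä, J. Sjölund, and T. B. Schön, "Probabilistic estimation of instantaneous frequencies of chirp signals," arXiv:2205.06306, 2022.

[2] B. F. La Scala and R. R. Bitmead, "Design of an extended Kalman filter frequency tracker," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[3] P. Tichavský, C. H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[4] J. Picard, "Nonlinear filtering and smoothing with high signal-to-noise ratio," in *Stochastic Processes in Physics and Engineering*, 1988.

[5] W. H. Fleming and E. Pardoux, "Piecewise monotone filtering with small observation noise," *SIAM J. Control Optim.*, vol. 27, 1989.

[6] M. Tsang, J. H. Shapiro, and S. Lloyd, "Quantum theory of optical temporal phase and instantaneous frequency. II," arXiv:0902.3034, 2009.

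[7] S. Gaïffas, "Convergence rates for pointwise curve estimation with a degenerate design," *Math. Methods Statist.*, vol. 14, 2005.

[8] M. Pensky, "Spatially inhomogeneous linear inverse problems with possible singularities," *Ann. Statist.*, vol. 41, pp. 2668–2697, 2013.

[9] N. E. Huang et al., "On instantaneous frequency," *Adv. Adapt. Data Anal.*, vol. 1, 2009.

[10] A. Voros, "Airy function (exact WKB results for potentials of odd degree)," *J. Phys. A*, vol. 32, 1999; arXiv:math-ph/9811001.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[12] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," *Ann. Statist.*, vol. 15, 1987.

[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001, Chs. 7 and 10.
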